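# Optimal trees with hyperplanes can need almost one level per neuron, up to ½ d log₂ d neurons

Claude

*Autonomous unpublished manuscript*

## Abstract

Bertsimas, Mazumder and Sobiesk transform a neural network into a decision tree with hyperplane splits by spending one level of the tree on each neuron. We study how many of these levels can be saved. For every fixed $\rho\ge2$ and large input dimension $d$, we construct perceptron networks with $n=\rho d$ hidden nodes for which every exact tree has depth at least $n-O(\log d)$. We prove a corresponding bound for rectified linear networks whose hidden layers are wider than the input. We then locate the width at which one level per neuron stops being asymptotically optimal. For a Gaussian intersection of $n$ half-spaces with $2d\le n\le d^{1+o(1)}$, the optimal depth is $(1+o(1))\min\{n,\frac12d\log_2d\}$ with high probability. The upper bound extends to all perceptron networks that satisfy a weak separation condition. The lower bounds already hold on finite, though exponentially large, training sets.

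**Keywords:** Neural Networks, Optimal Classification and Regression Trees, Linear Decision Trees, Random Polytopes

## 1. Introduction

Neural networks with perceptron or rectified linear unit (ReLU) activations divide their input space into polyhedra. So do optimal classification and regression trees with hyperplanes (OCT-Hs and ORT-Hs). Bertsimas et al. (2018) used this to turn networks into trees. A perceptron network with $N_1$ nodes in its first hidden layer becomes a tree of depth $N_1$. A ReLU network with widths $N_1,\dots,N_L$ and $q$ classes becomes a tree of depth $q-1+\sum_\ell N_\ell$. Lee and Jaakkola (2020) gave a related equivalence, and Chang et al. (2023) pruned the redundant branches.

These trees test the neurons one at a time. An optimal tree may use any hyperplanes, and for very wide networks it does much better, because a point of $\mathbb R^d$ can be located among $n$ hyperplanes in depth polynomial in $d$ and $\log n$ (Meiser (1993)). Kane et al. (2019) obtained depth $O(d\log(dw)\log n)$ for integer coefficients bounded by $w$. Hopkins et al. (2020) obtained randomized zero-error trees of expected depth $O(d\log^2d\log n)+d^{1+o(1)}$ for real coefficients.

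In the other direction, Rabin (1972) showed that $n$ tests are needed to verify $n\le d$ independent linear inequalities. For $n>d$, the standard lower bounds count regions (Dobkin and Lipton (1978)) or faces (Yao and Rivest (1980)). However, $n$ hyperplanes create at most $(en/d)^d$ regions, and a polyhedron with $n$ facets has at most that many faces. The logarithm of this number is below $n/2$ already at $n=10d$. It is only $O(d\log\log d)$ at $n=d\log d$.

In this paper, we show that these counts can greatly understate the depth, and that the neuron-by-neuron tree can be almost optimal far beyond $n=d$. Throughout, $\log$ has base 2, $c$ and $C$ denote positive absolute constants, $d$ is sufficiently large, and

$$\rho=\frac nd,\qquad \beta(n)=\min\Big\{n,\ \tfrac12d\log d\Big\},\qquad n^*=\tfrac12d\log d-8d\log\log d .$$

### Contributions

1. We construct networks for which at most $C\rho^{12}4^\rho\log d$ of the $n$ levels can be saved, in the ranges given in Table 1. For fixed $\rho$, the depths of Bertsimas et al. (2018) are therefore optimal up to an additive $O(\log d)$.

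2. We construct trees of depth $(\frac12+o(1))d\log d$ for perceptron networks of width $d^{1+o(1)}$, provided that each input is extremely close to only $O(d)$ of the first-layer hyperplanes. Section 5 defines this separation condition.

3. We show that the two bounds meet for a random layer with Gaussian weights and unit biases. This gives a sharp threshold at $\frac12d\log d$ neurons.

| Given model | Earlier depth $n$ | Conditions | Optimal depth | Section |
|---|---|---|---|---|
| A perceptron network that we construct | $N_1$ | $2d\le n\le n^*$ | $\ge n-C\rho^{12}4^\rho\log d$ | 4.1 |
| A ReLU classifier that we construct | $q-1+\sum N_\ell$ | all $N_\ell>d$, $3d\le n\le n^*$ | $\ge n-C\rho^{12}4^\rho\log d$ | 4.2 |
| Any perceptron network | $N_1$ | $n\ge2d$, $(\gamma,\kappa)$-separated | $\le\frac12d\log d+Cd\log(\rho\log\frac1\gamma)+\kappa$ | 5.1 |
| Gaussian intersection of half-spaces | $N_1$ | $2d\le n\le d^2$, with high probability | $\beta(n)\pm Cd\log(\rho\log d)$ | 5.3 |

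Table 1: Bounds on the depth of trees that reproduce a network exactly.

Our proofs draw on several earlier ideas. Bounding the number of pieces of a partition by their volume is classical for triangulations of the cube (see Smith (2000)). Combining random polytopes, a union bound over matrices and Gaussian singular values is the method of Gluskin (1981) and Szarek (1990). Tikhomirov (2019) refined it using sparse coefficient vectors. The last two papers compare a random polytope with cross-polytopes. We need a volume estimate against all polyhedra whose number of facets is only slightly below $n$, and with the sharp exponent. Our upper bound follows the sampling and inference scheme of Kane et al. (2018, 2019) and uses weighted searches in the manner of Fredman (1976).

Section 2 fixes the models, and Section 3 proves the volume estimate. Section 4 derives the lower bounds, Section 5 constructs the shallower trees, and Section 6 concludes.

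## 2. Mathematical Formulation of Networks, Trees and Depth

In this section, we define the models, relate depth to training sets, and list the published results that we use.

### 2.1 Feedforward Neural Networks

A feedforward neural network (FNN) has input $x\in\mathbb R^d$ and $L$ hidden layers of widths $N_1,\dots,N_L$. Each hidden node computes an affine function of the previous layer, called its *pre-activation*, and applies $\phi$ to it. Perceptron networks use $\phi(u)=1\{u\ge0\}$, and ReLU networks use $\phi(u)=u_+=\max(u,0)$.

A classification network computes $q\ge2$ affine scores from the last hidden layer, thresholded at zero in the perceptron case. It predicts the largest, and ties go to the smallest index. A regression network outputs one affine function of the last hidden layer.

### 2.2 Trees with Hyperplanes

Each branch node tests whether $w^Tx+b<0$. A leaf carries a class in an OCT-H and an affine function in an ORT-H. The *open region* of a leaf is obtained by making all inequalities on its path strict. We write $D(f)$ for the least depth of a tree that agrees with $f$ almost everywhere.

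**Lemma 1** *Let $f$ be computed by a classification network or a ReLU regression network. There is a finite training set, labeled by $f$, on which every tree of depth less than $D(f)$ makes an error.*

**Proof** Suppose not. Let $x_1,x_2,\dots$ be dense in $\mathbb R^d$, and let $\mathcal T_j$ be a complete tree of depth $D(f)-1$ that is correct on $x_1,\dots,x_j$. We may take every split vector $(w,b)$ to have unit length. Pass to a subsequence along which these vectors converge and any class labels are constant. The open regions of the limit tree cover almost all of $\mathbb R^d$.

Let $Q$ be a nonempty such region. Every $x_i\in Q$ reaches the corresponding leaf of $\mathcal T_j$ for large $j$. In the classification case, $f$ therefore equals the leaf's label on a dense subset of $Q$. Since $f$ is locally constant off finitely many hyperplanes, it equals that label almost everywhere on $Q$.

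In the regression case, choose $d+1$ affinely independent points $x_i\in Q$. For large $j$, the leaf's function is their affine interpolant. Hence $f$ equals this interpolant on a dense subset of $Q$, and on all of $Q$ by continuity. Both cases contradict the definition of $D(f)$. ■

A hyperplane can halve any finite set, so such a training set must have more than $2^{D(f)-1}$ points.

### 2.3 A Random Layer

Let $n\ge2d$, and let $G\in\mathbb R^{n\times d}$ have independent standard Gaussian entries and rows $g_i^T$. Define

$$h_i(x)=g_i^Tx+1,\qquad P=\{x:h_i(x)\ge0\ \text{for all }i\},\qquad K=\{x:\|Gx\|_\infty\le1\}\subseteq P .$$

Let $\mu$ be the uniform probability measure on $K$. We write $\sigma_1\ge\sigma_2\ge\cdots$ for singular values and $\|\cdot\|_F$ for the Frobenius norm. We use the following facts.

- **(F1)** A standard Gaussian $r\times r'$ matrix $A$ with $r\le r'$ satisfies $\mathbb E\sigma_r(A)\ge\sqrt{r'}-\sqrt r$ and $\mathbb E\sigma_1(A)\le\sqrt{r'}+\sqrt r$. A function of $A$ that is 1-Lipschitz in $\|\cdot\|_F$ deviates from its mean by at least $u$ in a given direction with probability at most $e^{-u^2/2}$ (Davidson and Szarek (2001)).
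- **(F2)** The section of $[-1,1]^n$ by a $d$-dimensional linear subspace has volume at least $2^d$ (Vaaler (1979)).
- **(F3)** $\prod_{i\le s}\sigma_i(AB)\le\prod_{i\le s}\sigma_i(A)\sigma_i(B)$ (Horn and Johnson (1991), Theorem 3.3.4).
- **(F4)** Given disjoint intervals with positive weights $p_i$ that sum to one, some tree of threshold comparisons identifies interval $i$ within $\log(1/p_i)+2$ comparisons (Gilbert and Moore (1959)).

We also use the standard bound of $(eN/d)^d$ on the number of membership patterns of $N\ge d$ half-spaces in $\mathbb R^d$. By (F1), with probability at least $1-2e^{-n/2000}$,

$$\tfrac14\sqrt n\le\sigma_d(G)\le\sigma_1(G)\le2\sqrt n. \tag{1}$$

## 3. Polyhedra with Few Facets Inside a Random Polyhedron

In this section, we show that a polyhedron inside $P$ with slightly fewer than $n$ facets has very small measure.

**Theorem 2** *Let $t\ge4$ be an integer, put $k(t)=10^6\,t^6\rho^3\,4^t\log n$, and assume $k(t)\le d/t$. With probability at least $1-3e^{-n/2000}$, every set $Q\subseteq P$ defined by at most $n-k(t)$ strict affine inequalities satisfies*

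$$\mu(Q)\le\big(2^{11-t}\rho^{3/2}\big)^d .$$

**Proof** The inclusion $Q\subseteq P$ will give a factorization $G=2\Lambda V$, where the rows of $V$ are the normals of $Q$. We show that a small kernel of $\Lambda$ forces almost $d$ further small singular values. This makes $V$ large and $Q$ small. Put

$$m=\lceil(60t^2\rho2^t)^2\rceil,\qquad j=\lceil64t^2\rho m\ln(n+1)\rceil,$$

$$r=d-\lceil d/t\rceil,\qquad s=r-j+1,\qquad a=\frac{\sqrt d}{4t}.$$

Then $2j\le k(t)\le d/t$, so $s\ge d-2d/t\ge d/2$. Also $\sqrt d-\sqrt r\ge2a$.

*Step 1: The random event.* Let $\mathcal M$ be the set of $n\times n$ matrices in which each row is an average of $m$ vectors from $\{0,e_1,\dots,e_n\}$. Thus $|\mathcal M|\le(n+1)^{mn}$. For each $M\in\mathcal M$, fix $W_M\in\mathbb R^{n\times r}$ whose columns are orthonormal eigenvectors of $MM^T$ for its $r$ smallest eigenvalues.

For fixed $M$, the matrix $A=W_M^TG$ is standard Gaussian of size $r\times d$. Consider

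$$F(A)=\min_{Y\in\mathbb R^{r\times j},\ Y^TY=I}\|Y^TA\|_F=\Big(\sum_{i=s}^r\sigma_i(A)^2\Big)^{1/2}.$$

This function is 1-Lipschitz, and $\sqrt j\,\sigma_r(A)\le F(A)\le\sqrt j\,\sigma_s(A)$. By (F1), $\mathbb EF\ge2a\sqrt j$ and

$$\Pr\{\sigma_s(A)<a\}\le e^{-ja^2/2}\le(n+1)^{-2mn}.$$

By a union bound, with the probability claimed in the theorem, (1) holds together with

$$\sigma_s(W_M^TG)\ge a\qquad\text{for all }M\in\mathcal M. \tag{2}$$

We fix such a $G$ and a set $Q$ as in the theorem with $\mu(Q)>0$.

*Step 2: The factorization.* Let $x_0\in Q\cap K$ be the centroid of $Q\cap K$. Scale the inequalities of $Q$ to the form

$$u_l(x)=1+v_l^T(x-x_0)>0 .$$

Each $h_i$ is nonnegative on the closure of $Q$. By Farkas' lemma, $h_i$ is a nonnegative combination of the $u_l$ and the constant 1. Evaluating at $x_0$ shows that the coefficients sum to $h_i(x_0)\le2$. Comparing linear parts and padding with zeros, we obtain

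$$G=2\Lambda V .$$

Here $V\in\mathbb R^{n\times d}$ has rows $v_l^T$ followed by zero rows. The matrix $\Lambda\in\mathbb R^{n\times n}$ is nonnegative, has row sums at most 1, and has at least $2j$ zero columns. Choose $Z\in\mathbb R^{n\times2j}$ with orthonormal columns and $Z^T\Lambda=0$. Then $Z^TG=0$.

*Step 3: A sparse approximation.* We apply Maurey's empirical method (Pisier (1981)). Independently for each $i$, let row $i$ of $M$ be the average of $m$ independent vectors. Each equals $e_l$ with probability $\Lambda_{il}$, and equals 0 with the remaining probability.

The rows of $M-\Lambda$ are independent, have mean zero, and have expected squared length at most $1/m$. Hence

$$\mathbb E\|M-\Lambda\|_F^2\le\frac nm,\qquad \mathbb E\|Z^T(M-\Lambda)\|_F^2\le\frac{\|Z\|_F^2}{m}=\frac{2j}m .$$

Dividing each quantity by its bound and adding, we find $M\in\mathcal M$ with

$$\|M-\Lambda\|_F^2\le\frac{2n}m,\qquad\|Z^TM\|_F^2\le\frac{4j}m. \tag{3}$$

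*Step 4: Many small singular values.* Write $W=W_M$ and $A=W^TG$. Define $\varepsilon$ by $\|Z^T(I-WW^T)\|_F^2=2j\varepsilon$. The matrix $B=Z^TW$ has operator norm at most 1, and $\|B\|_F^2=2j(1-\varepsilon)$.

Since $Z^TG=0$, we have $BA=-Z^T(I-WW^T)G$. Therefore (1) gives $\|BA\|_F^2\le8nj\varepsilon$. On the other hand, let $y_1,\dots,y_r$ be the left singular vectors of $A$. By (2),

$$\|BA\|_F^2=\sum_{i=1}^r\sigma_i(A)^2\|By_i\|^2\ge a^2\big(\|B\|_F^2-j\big)=a^2j(1-2\varepsilon).$$

Comparing the two bounds gives $\varepsilon\ge a^2/(8n+2a^2)\ge a^2/(10n)$.

Let $\tau^2$ be the $r$th smallest eigenvalue of $MM^T$, with $\tau\ge0$. Then $MM^T\succeq\tau^2(I-WW^T)$, so (3) gives $2j\varepsilon\tau^2\le4j/m$. It follows that $\tau^2\le320\rho t^2/m$. Consequently,

$$\|W^T\Lambda\|_F\le\|W^TM\|_F+\|M-\Lambda\|_F\le\tau\sqrt d+\sqrt{2n/m}\le20t\sqrt{n/m}. \tag{4}$$

*Step 5: A large determinant.* By (4), $s\ge d/2$ and the arithmetic–geometric mean inequality, the $s$ largest singular values of $2W^T\Lambda$ have geometric mean at most $40t\sqrt{2\rho/m}$. Applying (F3) and (2) to $A=(2W^T\Lambda)V$ yields

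$$\Big(\prod_{i\le s}\sigma_i(V)\Big)^{1/s}\ge\frac{a\sqrt m}{40t\sqrt{2\rho}}=\frac{\sqrt{nm}}{160\sqrt2\,t^2\rho}\ge\frac{2^t\sqrt n}4 .$$

Let $V'\in\mathbb R^{2n\times d}$ be $V$ stacked on $G$. Then $\sigma_i(V')\ge\max\{\sigma_i(V),\sqrt n/4\}$ for every $i\le d$. Since $ts\ge(t-2)d$,

$$\det(V'^TV')^{1/2}\ge2^{ts}\big(\sqrt n/4\big)^d\ge\big(2^t\sqrt n/16\big)^d .$$

By the Cauchy–Binet formula and $\binom{2n}d\le(2e\rho)^d$, some $d$ rows of $V'$ form a matrix $U$ with

$$|\det U|\ge\Big(\frac{2^t\sqrt n}{16\sqrt{2e\rho}}\Big)^d. \tag{5}$$

*Step 6: The volume.* Let $x$ be uniform on $Q\cap K$. Each $u_l(x)$ is positive with mean 1, so $\mathbb E|u_l(x)-1|\le2$. By Markov's inequality, $\|V(x-x_0)\|_1\le4n$ with probability at least $1/2$. We always have $\|G(x-x_0)\|_1\le2n$. Thus at least half of $Q\cap K$ lies in $\{x:\|U(x-x_0)\|_1\le6n\}$, and

$$\operatorname{vol}(Q\cap K)\le\frac{2(12n)^d}{d!\,|\det U|}\le\frac{2(12e\rho)^d}{|\det U|}.$$

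By (F2) and (1), $\operatorname{vol}(K)\ge2^d\det(G^TG)^{-1/2}\ge n^{-d/2}$. Together with (5), this gives

$$\mu(Q)\le2\big(192e\sqrt{2e}\,\rho^{3/2}2^{-t}\big)^d\le\big(2^{11-t}\rho^{3/2}\big)^d,$$

which completes the proof. ■

## 4. Feedforward Neural Networks That Require Deep Trees

In this section, we apply Theorem 2 to the leaves of a tree. We say that a classifier $f$ *outlines* $P$ if the following holds: every open convex set that meets $P$, and on which $f$ is almost everywhere constant, is contained in $P$. For a regression function, we replace "constant" by "affine". Note that an open set that meets $P$ also meets its interior.

### 4.1 Networks with One Hidden Layer

Let $f_\wedge$ be the perceptron network with hidden nodes $y_i=1\{h_i(x)\ge0\}$ and scores $\sum_iy_i-n$ and $n-1-\sum_iy_i$. It predicts class 1 exactly on $P$, so it outlines $P$.

Let $f_+=\sum_i(h_i)_+$, a ReLU regression network. The function $f_+-\sum_ih_i$ vanishes exactly on $P$, so $f_+$ also outlines $P$. For both networks, the construction of Bertsimas et al. (2018) has depth $n$.

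**Theorem 3** *Let $2d\le n\le d^2$. With probability at least $1-e^{-cd}$, every network $f$ that outlines $P$, including $f_\wedge$ and $f_+$, satisfies*

$$D(f)\ge\beta(n)-Cd\log(\rho\log d). \tag{6}$$

*If $n\le n^*$, it also satisfies*

$$D(f)\ge n-C\rho^{12}4^\rho\log d. \tag{7}$$

**Proof** Take a tree of depth $D=D(f)$ for $f$. Up to a null set, $K$ is covered by at most $2^D$ open regions of leaves that meet $K$. Each is defined by at most $D$ inequalities, and each lies in $P$ because $f$ outlines $P$. One of them has measure at least $2^{-D}$. Whenever the conclusion of Theorem 2 holds for $t$, we therefore have

$$D\ge\min\Big\{n-k(t),\ d\big(t-11-\tfrac32\log\rho\big)\Big\}. \tag{8}$$

We use two values of $t$.

For (7), take $t=\lceil\rho+\frac32\log\rho+11\rceil\le9\rho$. The second term of (8) is at least $n$. Since $4^t\le4^{12}\rho^34^\rho$, we have $k(t)\le C\rho^{12}4^\rho\log d$. The assumption $n\le n^*$ gives $4^\rho\le d/\log^{16}d$ and $\rho\le\log d$. Hence $t\,k(t)\le d$, as Theorem 2 requires.

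For (6), take $t=\lfloor\frac12\log d-\frac32\log\rho-5\log\log d\rfloor$. If $t\ge4$, then $t\,k(t)\le2\cdot10^6d/\log^2d\le d$, and (8) gives

$$D\ge\min\Big\{n-d,\ \tfrac12d\log d-d(3\log\rho+5\log\log d+12)\Big\}.$$

If $t<4$, the second term here is negative and the same inequality is trivial. This proves (6). ■

We make two remarks.

1. For $n=10d$, the optimal depth for $f_\wedge$ lies between $10d-O(\log d)$ and $10d$. Counting regions or faces gives less than $5d$.
2. The proof also bounds the number of leaves. The network $f_\wedge$ has a tree of depth $n$ with $n+1$ leaves. If $2d\le n\le d^{1+o(1)}$, every tree for it of depth at most $n-d$ has at least $d^{(1/2-o(1))d}$ leaves.

### 4.2 Rectified Linear Unit FNNs with Several Hidden Layers

We next spread the facets of $P$ over all layers, including the output layer.

**Theorem 4** *Let $N_1,\dots,N_L>d$. Put $n=q-1+\sum_\ell N_\ell$ for classification and $n=\sum_\ell N_\ell$ for regression, and assume $3d\le n\le d^2$. Some ReLU network $f$ with this architecture satisfies (6), and also (7) if $n\le n^*$.*

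**Proof** We use a random layer with $n'=n-L-1$ functions $h_i$ for classification, and $n'=n-L$ for regression. Since $L\le\rho$, we have $n'\ge2d$.

Divide the indices into blocks $S_\ell$ of size $N_\ell-1\ge d$ and, for classification, a further block $S_O$ of size $q-2$. Almost surely, the hyperplanes $\{h_i=0\}$ are distinct and each submatrix $G_{S_\ell}$ has a left inverse $G_{S_\ell}^+$.

Set $\xi_0=x$ and $E_0=0$. Layer $\ell$ consists of the nodes

$$y_i=\big(h_i(\xi_{\ell-1})\big)_+\quad(i\in S_\ell),\qquad z_\ell=\Big(\sum_{i\in S_\ell}h_i(\xi_{\ell-1})-E_{\ell-1}\Big)_+ .$$

From them we define

$$\xi_\ell=G_{S_\ell}^+(y_{S_\ell}-\mathbf 1),\qquad E_\ell=\sum_{i\in S_\ell}y_i-z_\ell .$$

Both are affine in the outputs of layer $\ell$, so the network has the required widths. The regression output is $E_L$. The class scores are $0$, $E_L$, and $-h_i(\xi_L)$ for $i\in S_O$, in this order.

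For $x\in P$, induction gives $\xi_\ell=x$ and $E_\ell=0$ for all $\ell$. The regression output on $P$ is therefore 0, and the predicted class is 1.

Now let $Q$ be open and convex, meeting both $P$ and its complement. Join a point of $Q$ in the interior of $P$ to a generic point of $Q\setminus P$. The segment leaves $P$ at a point $p\in Q$ where exactly one function $h_i$ vanishes. At $p$, the pre-activation of every $z_\ell$ is positive. By continuity, near $p$ we have

$$E_\ell=E_{\ell-1}+\sum_{i'\in S_\ell}\big(-h_{i'}(\xi_{\ell-1})\big)_+ .$$

Take $x$ near $p$ with $h_i(x)<0$. If $i\in S_\ell$, then $\xi_{\ell-1}=x$ and $E_L\ge-h_i(x)>0$. If $i\in S_O$, then $\xi_L=x$ and the corresponding score is positive.

Thus $Q$ contains a nonempty open set on which the class is not 1, or the regression output is not 0. It follows that $f$ outlines $P$. We apply Theorem 3 with $n'$, and absorb $n-n'\le\rho+1$ into the error terms. ■

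By Lemma 1, the bounds of this section also hold for matching the network's accuracy on a finite training set, which is the setting of Bertsimas et al. (2018).

## 5. Transforming a Wide Network into a Shallower Tree

In this section, we show that the constant $\frac12$ is sharp for the random layer. For a nonconstant affine function $h(x)=w^Tx+b$, define its normalized value

$$\hat h(x)=\frac{h(x)}{(\|w\|_1+|b|)\max(1,\|x\|_\infty)}\in[-1,1].$$

Let $0<\gamma\le1/4$. A layer is *$(\gamma,\kappa)$-separated on $X\subseteq\mathbb R^d$* if, at each $x\in X$, at most $\kappa$ of its nonconstant pre-activations satisfy $|\hat h(x)|\le\gamma$. For example, a training set with normalized margin above $\gamma$ has $\kappa=0$.

### 5.1 Perceptron FNNs and Optimal Trees

**Theorem 5** *Suppose that the first hidden layer of a perceptron network has $n\ge2d$ nodes and is $(\gamma,\kappa)$-separated on $X$. Then some tree agrees with the network on all of $X$ and has depth at most*

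$$\tfrac12d\log d+Cd\log\big(\rho\log\tfrac1\gamma\big)+\kappa .$$

**Proof** In this proof, $h_i$ denotes the $i$th pre-activation of the given layer, and constant ones are ignored. It suffices to determine every $1\{h_i(x)\ge0\}$. All inputs below belong to $X$, and we discard outcomes that no input produces.

*Step 1: Normalization.* With $2d$ splits we find the signs of the coordinates of $x$ and a largest number among $1,|x_1|,\dots,|x_d|$. We work below one resulting node. There, $\nu(x)=\max(1,\|x\|_\infty)$ is a known affine function, so each test $\hat h_i(x)<\theta$ is a hyperplane split.

One coordinate of $(1,x)/\nu(x)$ is constant at this node. Each $\hat h_i$ is an affine function of the other $d$ coordinates, and we denote its gradient in them by $a_i\in\mathbb R^d$.

*Step 2: Scales and types.* Put

$$\alpha=\gamma/2,\qquad J=\lfloor\log(1/\alpha)\rfloor+2,\qquad\eta=1/\lceil4\sqrt{2d}\rceil .$$

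Let $\lambda_i(x)$ be the smallest number $2^j\alpha$, $0\le j<J$, that exceeds $|\hat h_i(x)|$. We call $\lambda(x)$ the *scale vector* of $x$. It is determined by at most $2nJ$ half-spaces, so there are at most $(2e\rho J)^d$ scale vectors.

The thresholds $l\eta2^j\alpha$, for integers $|l|\le1/\eta$ and $0\le j<J$, divide the real line into half-open intervals. To *measure* $i$ is to find the interval containing $\hat h_i(x)$. This interval has length at most $\eta\lambda_i(x)$. The *type* of $x$ lists these intervals for all $i$. There are at most $3J/\eta$ thresholds, so there are at most $(3e\rho J/\eta)^d$ types.

*Step 3: Inference.* Call $i$ *settled* at a node if $h_i$ has the same strict sign on all inputs reaching the node, or if $|\hat h_i|\le\gamma$ on all of them. A list $T$ of $2d$ indices *covers* $i$ under $\lambda$ if

$$\frac{a_i}{\lambda_i}=\sum_{l\in T}c_l\frac{a_l}{\lambda_l}\qquad\text{for some coefficients with }\sum_lc_l^2\le1 .$$

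Suppose that $T$ has been measured, that $x$ reaches the current node, and that $T$ covers $i$ under $\lambda(x)$. For any $x'$ at that node,

$$|\hat h_i(x')-\hat h_i(x)|\le\lambda_i(x)\,\eta\sum_l|c_l|\le\lambda_i(x)\,\eta\sqrt{2d}\le\lambda_i(x)/4 .$$

If $\lambda_i(x)>\alpha$, then $|\hat h_i(x)|\ge\lambda_i(x)/2$, so the signs agree. Otherwise $|\hat h_i(x')|\le\gamma$. In both cases, $i$ is settled.

*Step 4: Short covering lists.* We claim that, for fixed $\lambda$, every list of at least $2d$ indices has a sublist of length $2d$ that covers all its members. We use the exchange argument of optimal design (Fedorov (1972)).

Work in the span of the vectors $v_i=a_i/\lambda_i$ of the list. Choose $2d$ members that maximize the determinant of $\Sigma=\sum v_lv_l^T$. For another member $v$, the least squared norm of a coefficient vector representing $v$ is $\omega=v^T\Sigma^{-1}v$. Passing to $\Sigma'=\Sigma+vv^T$ multiplies the determinant by $1+\omega$.

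The $2d+1$ numbers $v_l^T\Sigma'^{-1}v_l$ of the enlarged list sum to at most $d$, so one of them is below $1/2$. Deleting that member multiplies the determinant by more than $1/2$. Maximality gives $\omega<1$, proving the claim.

*Step 5: The rounds.* Let $I$ be the set of unsettled indices at a node, and suppose $|I|>12d$. Call a sample of $12d$ indices from $I$ *bad* for $\lambda$ if no sublist of length $2d$ covers at least half of $I$.

Draw the sample independently and uniformly. If it is bad, then by Step 4 some $2d$ positions cover less than half of $I$ and yet cover the other $10d$ draws. For fixed $\lambda$, this has probability at most

$$\binom{12d}{2d}2^{-10d}\le(6e)^{2d}2^{-10d}\le2^{-d}.$$

This is the usual sample compression estimate (Floyd and Warmuth (1995)). By averaging, some sample is bad for at most a $2^{-d}$ fraction of the scale vectors present at the node. We measure that sample.

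At each resulting node, one of two things has happened. If some input there has a scale vector for which the sample is not bad, then Step 3 settles at least half of $I$. Otherwise, the number of scale vectors present has fallen by a factor of at least $2^d$.

We repeat until $|I|\le12d$. Along any path, the first case occurs at most $\log\rho$ times and the second at most $\log(2e\rho J)$ times. A path therefore contains at most $12d\log(2e\rho^2J)$ measurements.

*Step 6: The depth.* We implement each measurement by (F4). The weight of an outcome is the fraction of the types at the current node that produce it. The outcomes partition these types, so the logarithmic costs telescope along a path. All measurements together use at most

$$d\log(3e\rho J/\eta)+24d\log(2e\rho^2J)\le\tfrac12d\log d+Cd\log\big(\rho\log\tfrac1\gamma\big)$$

splits.

Finally, we test directly the at most $12d$ unsettled functions. We also test those that satisfy $|\hat h_i|\le\gamma$ on the whole node, and by separation there are at most $\kappa$ of them. Every activation of the first layer is now known, and so is the output. ■

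The leading term is $d\log(1/\eta)$: relative precision of order $d^{-1/2}$ is enough in Step 3. Theorem 2 shows that, for the random layer, a tree that saves many levels must resolve the input about this finely in volume.

### 5.2 Rectified Linear Unit FNNs and Optimal Trees

In a ReLU network, the pre-activations of a layer are affine in $x$ once the activation pattern of the earlier layers is fixed. We define separation at $x$ using the affine functions given by the pattern of $x$.

**Theorem 6** *Suppose that a ReLU network has $n=\sum_\ell N_\ell\ge2d$ hidden nodes and that each of its $L$ hidden layers is $(\gamma,\kappa)$-separated on $X$. Then some tree agrees with it on $X$ and has depth at most*

$$\tfrac12d\log d+CLd\log\big(\rho\log\tfrac1\gamma\big)+L\kappa+q-1,$$

*where the term $q-1$ is omitted for regression.*

**Proof** Normalize once, and apply the procedure of Theorem 5 to the layers in order. In Step 6, let the type of $x$ consist of its whole activation pattern and the intervals of all $n$ normalized pre-activations.

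There are at most $(e\rho)^{dL}$ patterns, and each has at most $(3e\rho J/\eta)^d$ types. Every measurement and direct test is a function of the type. The logarithmic costs therefore telescope across all layers, and $\frac12d\log d$ is paid only once. The other costs are paid once per layer.

When the pattern is known, the scores are affine in $x$. For classification, $q-1$ further comparisons find the prediction. ■

### 5.3 The Threshold for the Random Layer

We now return to the functions $h_i(x)=g_i^Tx+1$ and combine the two bounds.

**Theorem 7** *Let $2d\le n\le d^2$, and let $f$ be $f_\wedge$ or $f_+$. With probability at least $1-e^{-cd}$,*

$$|D(f)-\beta(n)|\le Cd\log(\rho\log d),$$

*and the upper bound is attained by a tree that is correct on all of $\mathbb R^d$. If $2d\le n\le d^{1+o(1)}$, then with high probability*

$$D(f)=(1+o(1))\min\Big\{n,\ \tfrac12d\log d\Big\}.$$

**Proof** We first show that the layer is $(\gamma,2d+1)$-separated on $\mathbb R^d$ for $\gamma=n^{-5}$. Under (1), we have $\|g_i\|_1+1\le2n$ for all $i$.

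Given $x$, round $(1,x)/\max(1,\|x\|_\infty)$ to a point $u=(u_0,u')\in(\gamma\mathbb Z)^{d+1}$ with $\|u\|_\infty=1$, moving each coordinate by at most $\gamma$. If $|\hat h_i(x)|\le\gamma$, then

$$|u_0+g_i^Tu'|\le4n\gamma. \tag{9}$$

For fixed $u$, either $\|u'\|_2\ge1$ or $|u_0|=1$. If $u'=0$, then (9) is impossible. Otherwise, in both cases, the density of $u_0+g_i^Tu'$ is at most $1/2$ on $[-\frac12,\frac12]$. Thus (9) has probability at most $4n\gamma$, independently over $i$.

The probability that some grid point satisfies (9) for $2d+2$ indices is at most

$$(3/\gamma)^{d+1}(4n^2\gamma)^{2d+2}=(48/n)^{d+1}.$$

This proves separation. The tree of Theorem 5 determines every activation, and hence determines both $f_\wedge$ and $f_+$. So does the neuron-by-neuron tree of depth $n$. The better of the two gives the upper bound, and (6) gives the lower bound.

For the last assertion, suppose first that $\rho\le\frac14\log d$. Then (7) gives $n-D(f)\le C\sqrt d\log^{13}d=o(n)$. Otherwise $\beta(n)\ge\frac14d\log d$, and the error $Cd\log(\rho\log d)$ is $o(d\log d)$. ■

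## 6. Conclusion

We showed that spending one level of a tree on each neuron can be almost unavoidable. When the number of neurons is a fixed multiple of $d$, in the ranges of Theorems 3 and 4, only $O(\log d)$ levels can be saved in the worst case. For a Gaussian intersection of half-spaces, this construction remains asymptotically optimal up to $\frac12d\log_2d$ neurons. From there up to width $d^{1+o(1)}$, the optimal depth stays at $(\frac12+o(1))d\log_2d$.

The results are asymptotic, concern exact agreement, and do not give an efficient way to build the shallower trees. We have not shown that the additive $O(\log d)$ can be removed, or that the constant $\frac12$ in the upper bound holds without separation. We also leave open the corresponding questions for pooling layers and for recurrent networks over many time steps.
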